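# Which Asymmetric Kernel Regression Estimators Are Universally Consistent? A Criterion and Exact Moment Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper asks which asymmetric kernel regression estimators remain consistent in $L^2$ when no smoothness is assumed and the positive regressor has an arbitrary law. For independent data and a class of unimodal, locally Gaussian kernels, the Nadaraya-Watson estimator is universally consistent if and only if the peak of the kernel stays within a constant multiple of its value at the design point. Combining the Gamma, Inverse Gaussian (IG) and Reciprocal Inverse Gaussian (RIG) kernels with Nadaraya-Watson, local linear and re-weighted Nadaraya-Watson smoothing gives nine estimators. Under the usual conditions on a deterministic smoothing parameter, only the Gamma Nadaraya-Watson estimator is universally consistent. For smoothing parameters of order $T^{-\gamma}$, $0<\gamma<2$, we also find exact moment thresholds. With independent data and a square integrable response, the IG and RIG Nadaraya-Watson estimators need a moment of order $1/\gamma$ of the regressor and of its reciprocal, respectively. Under strong mixing at rate $k^{-a}$, $a>1$, a response moment of order $q$ guarantees consistency of the Gamma Nadaraya-Watson estimator if and only if $q>2+2/a$.

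*Keywords:* Universal consistency; asymmetric kernels; strong mixing; maximal inequality; re-weighted Nadaraya-Watson estimator.

*JEL classification numbers:* C14; C22.

## 1 Introduction

This paper determines which asymmetric kernel regression estimators are consistent without regularity conditions. Let $\{(X_t,Y_t)\}$ be strictly stationary with $X_t>0$ and $EY_t^2<\infty$. Let $\mu$ be the law of $X_t$ and $m(x)=E(Y_t|X_t=x)$. An estimator $\hat m$ based on $T$ observations is called *consistent* if

$$L_T=\int\{\hat m(x)-m(x)\}^2\mu(dx)\xrightarrow{p}0. \tag{1}$$

It is *universally consistent* if (1) holds for every iid sequence of this kind.

The Gamma kernel of Chen (2000) and the IG and RIG kernels of Scaillet (2004) are standard devices for smoothing on the half-line. Gospodinov and Hirukawa (2008) combine each with the Nadaraya-Watson (NW), local linear (LL) and re-weighted Nadaraya-Watson (RNW; Hall and Presnell, 1999; Cai, 2001) methods, and derive pointwise limit distributions under strong mixing. At interior points their theory hardly separates the resulting nine estimators. LL and RNW agree to first order, and their optimal mean squared error is the same for all three kernels. That theory assumes a design density and a smooth regression function, as do Chen (2002), Shi and Song (2016) and Funke and Hirukawa (2025).

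For symmetric kernels these assumptions can be dropped. Following Stone (1977), universal consistency of NW estimators was proved by Devroye and Wagner (1980) and Spiegelman and Sacks (1980); see also Györfi et al. (2002), Walk (2005) and, for mixing data, Irle (1997). The classical proofs cover the space by translates of one window. An asymmetric kernel changes shape near zero or infinity, so this argument controls it only on compact subsets of $(0,\infty)$. Igarashi and Kakizawa (2014) identify defects of the IG and RIG kernels in density estimation, but to our knowledge universal consistency has not been studied for any of the nine regression estimators.

We show that exactly one of the nine has the property. For NW estimators, this follows from a necessary and sufficient condition on the kernel that is easy to check. We then find the moments of the regressor that restore consistency of the IG and RIG NW estimators, and the moments of the response that strong mixing requires. Both thresholds are exact, including the borderline cases. The mixing threshold and the failure of RNW also apply to the Gaussian kernel.

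Several ideas are borrowed. Truncation and the exchange of a test point with a sample point come from Stone (1977), and the maximal inequality from Hardy and Littlewood (1930). Summing covariances with random signs is a device used by Rio (2017). Our LL example adapts the known failure of local polynomial estimators with symmetric kernels (Györfi et al., 2002, Chapter 5; Kohler, 2002). Our RNW example exploits the instability of empirical likelihood weights under a false constraint, studied by Ghosh and Chaudhuri (2019).

Section 2 defines the estimators and states and discusses the results. Section 3 applies them to two spot rate models, and Section 4 concludes. Appendix A proves the theorems, using auxiliary results collected in Appendix B.

Throughout, $b=b_T$ is a deterministic smoothing parameter and $h=b^{1/2}$. The letters $c$ and $C$ denote positive constants that may change between occurrences, and $J$ denotes a compact interval in $(0,\infty)$. We write $u\asymp v$ if $c\le u/v\le C$.

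## 2 Distribution-Free Regression Using Asymmetric Kernels

### 2.1 Estimators

Factors that do not depend on $u$ cancel from all the estimators, so for $u>0$ we write the kernels as

$$
\begin{aligned}
K^{G}_{x,b}(u)&=u^{x/b}e^{-u/b},\\
K^{IG}_{x,b}(u)&=u^{-3/2}\exp\left\{-\frac{(u-x)^2}{2bx^2u}\right\},\\
K^{RIG}_{x,b}(u)&=u^{-1/2}\exp\left\{-\frac{(u-\xi)^2}{2bu}\right\},\qquad \xi=\max(x-b,0).
\end{aligned}
$$

The RIG distribution requires $x>b$, and for $x\le b$ we have used the limit as $x\downarrow b$. None of our counterexamples depends on this convention.

The NW estimator is

$$\hat m^{nw}(x)=\sum_{t=1}^TW_t(x)Y_t,\qquad W_t(x)=\frac{K_{x,b}(X_t)}{\sum_{s=1}^TK_{x,b}(X_s)}.$$

The LL estimator is the value at $x$ of the least squares line with weights $K_{x,b}(X_t)$. The RNW estimator is the average of the $Y_t$ with weights proportional to $p_tK_{x,b}(X_t)$, where the probabilities $p_t$ maximize $\sum_t\log p_t$ subject to $\sum_tp_t(X_t-x)K_{x,b}(X_t)=0$. When $\min_tX_t<x<\max_tX_t$, there is a multiplier $\lambda$ such that

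$$p_t=\frac1{T\{1+\lambda(X_t-x)K_{x,b}(X_t)\}}>0. \tag{2}$$

Where LL or RNW is undefined, any value may be assigned.

### 2.2 Consistency Properties of Estimators

For a general kernel, define the normalized kernel and the *peak ratio* by

$$g(x,u)=\frac{K_{x,b}(u)}{K_{x,b}(x)},\qquad \Lambda(x,b)=\sup_{u>0}g(x,u)\in[1,\infty].$$

Let $\alpha(k)$ be the supremum of $|\Pr(E\cap F)-\Pr(E)\Pr(F)|$ over events $E$ determined by the observations up to time $0$ and $F$ determined by those from time $k$ onward. Put $\alpha(0)=1$. We use the following conditions.

**(A1)** $K_{x,b}(u)$ is positive, measurable in $(x,u)$, and continuous and unimodal in $u>0$.

**(A2)** For every $J$ there is a $C$ such that, for small $b$ and $x,u\in J$,
$$C^{-1}e^{-C(u-x)^2/b}\le g(x,u)\le Ce^{-(u-x)^2/(Cb)}.$$

**(A3)** For every $J$, $\sup_{u\in J}g(x,u)/\Lambda(x,b)\to0$ as $b\to0$ and $x+1/x\to\infty$.

**(A4)** $b\to0$ and $b^{1/2}T\to\infty$.

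**(A5)** $E|Y_t|^q<\infty$, and either the data are iid and $q\ge2$, or $\alpha(k)=O(k^{-a})$ with $a>1$ and $q>2+2/a$.

All three kernels satisfy (A1)-(A3), by Lemma B1. Condition (A3) says that a kernel centered near an end of the half-line gives negligible relative weight to any fixed interval. For the exact thresholds we specialize (A4).

**(A4')** $b\asymp T^{-\gamma}$ for some $\gamma\in(0,2)$.

Theorem 1 gives the criterion. It also shows that when a finite variance is not enough, no moment condition on the response is enough.

**Theorem 1.** *Under (A1)-(A4), the following are equivalent.*

*(i) $\limsup_{T\to\infty}\sup_{x>0}\Lambda(x,b_T)<\infty$.*

*(ii) The NW estimator is universally consistent.*

*(iii) For some nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, the NW estimator is consistent for all iid data with $E\{Y_t^2+\Phi(|Y_t|)\}<\infty$.*

*The implication from (i) to (ii) does not need (A3), and it holds with $EL_T\to0$.*

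**Proof.** In Appendix A.1. ■

Theorem 2 describes the effect of dependence.

**Theorem 2.** *Under (A1), (A2) and (A4), the NW estimator has the following properties.*

*(a) If $Y_t$ is bounded and $\sum_k\alpha(k)<\infty$, then $EL_T\to0$.*

*(b) If Theorem 1(i) and (A5) hold, then $EL_T\to0$.*

*(c) Suppose (A4') holds. For every $a>1$, the estimator is inconsistent for some process with $X_t\in[1,2]$, $\alpha(k)=O(k^{-a})$ and $E|Y_t|^{2+2/a}<\infty$. It is also inconsistent for some process with $X_t\in[1,2]$, $\alpha(k)=O(e^{-k})$ and $EY_t^2<\infty$.*

**Proof.** In Appendix A.1. ■

The Gamma kernel has $\Lambda=1$. The peak ratio of the IG kernel diverges as $x\to\infty$, and that of the RIG kernel diverges as $x\downarrow b$. The next theorem determines which moments of the regressor compensate for this. For $r>0$, put

$$V_t=X_t,\quad \eta=\frac3{3+2r}\quad\text{(IG)};\qquad\quad V_t=\frac1{X_t},\quad \eta=\min\left(1,\frac1{2r}\right)\quad\text{(RIG)}.$$

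**Theorem 3.** *Consider the IG or RIG NW estimator under (A4'). Let $r>0$ and $2\le q<\infty$.*

*(a) The estimator is consistent if (A5) holds, $EV_t^r<\infty$ and*
$$\frac2q+\eta(1-\gamma r)\le1. \tag{3}$$

*(b) If (3) fails, there are iid data with $E|Y_t|^q<\infty$, $EV_t^r<\infty$ and an absolutely continuous $\mu$ for which $L_T$ is not bounded in probability.*

**Proof.** In Appendix A.2. ■

The last theorem treats LL, RNW and the extension to two regressors.

**Theorem 4.** *Let $b_T\to0$. Each of the following estimators is inconsistent for some iid data.*

*(a) The LL estimator with the Gamma, IG or RIG kernel, even with $Y_t\in\{0,1\}$.*

*(b) The RNW estimator with any kernel satisfying (A1)-(A2), even with $Y_t\in\{0,1\}$ and $X_t\in[3/4,5/4]$.*

*(c) The NW estimator with two regressors and kernel $K^G_{x_1,b}(u_1)K^G_{x_2,b}(u_2)$, even with $E\{Y_t^2+\Phi(|Y_t|)\}<\infty$ for any prescribed $\Phi$ as in Theorem 1.*

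**Proof.** In Appendix A.3. ■

**Corollary 1.** *Under (A4), the Gamma NW estimator is universally consistent and the other eight estimators of Section 2.1 are not.*

#### 2.2.1 Discussion of results

**Choice of kernel.** When $x\gg1/b$, the IG kernel peaks near $1/b$, and one observation there weighs as much as about $(bx)^{3/2}$ observations near $x$. A rare large response can then determine the estimate on a set of much greater probability. The RIG kernel does the same for $x$ slightly above $b$, using observations near zero.

The criterion suggests a repair. The capped kernel $\min\{K_{x,b}(u),K_{x,b}(x)\}$ inherits (A1)-(A2) and has $\Lambda=1$. Hence the capped IG and RIG NW estimators are universally consistent under (A4), and Theorem 2(b) applies to them. The same holds for the Gaussian kernel with variance $b$ and for the lognormal kernel $u^{-1}\exp\{-\log^2(u/x)/(2b)\}$, whose peak ratios are $1$ and $e^{b/2}$.

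**Moments and the smoothing parameter.** For $q=2$, condition (3) reads $r\ge1/\gamma$. At the pointwise optimal order $\gamma=2/5$, the critical moments are therefore $EX_t^{5/2}$ for IG and $EX_t^{-5/2}$ for RIG. If only $EV_t<\infty$ is assumed at that order, the response needs $25/8$ moments for IG and $20/7$ for RIG.

**Nature of the counterexamples.** Each counterexample is built for the given smoothing sequence and fails along a subsequence of sample sizes. All are noiseless, that is, $Y_t=m(X_t)$. The RNW example has a singular design, and its error stays bounded away from zero on sets of probability at least $1/4$.

## 3 Application: Spot Rate Diffusions

Gospodinov and Hirukawa (2008) simulate the models

$$dZ_s=\kappa(\theta-Z_s)ds+\sigma Z_s^{1/2}dB_s,\qquad dZ_s=\kappa(\theta-Z_s)Z_sds+\sigma Z_s^{3/2}dB_s$$

of Cox et al. (1985) and Ahn and Gao (1999), where $B$ is a Brownian motion. Take a stationary solution with $\kappa,\theta,\sigma>0$ and fix $\Delta>0$. Put $X_t=Z_{t\Delta}$ and $Y_t=(X_{t+1}-X_t)/\Delta$, so that $m$ is the usual first-order approximation to the drift.

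In the first model the marginal law is Gamma. The generator has a complete system of Laguerre eigenfunctions with eigenvalues $0,-\kappa,-2\kappa,\dots$ (Wong, 1964), so mixing is exponentially fast. In the second model $1/Z_s$ follows the first, with Gamma shape $\nu=2+2\kappa/\sigma^2$. Hence $X_t$ has all negative moments, and all positive moments of order below $\nu$.

Condition (A5) thus holds in both models. By Theorem 2(b), the Gamma NW estimator satisfies $EL_T\to0$ under (A4) for all parameter values, including those for which the design density is unbounded. Under (A4'), Theorem 3(a) gives consistency of the RIG NW estimator in both models and of the IG NW estimator in the first. In the second model it gives consistency of the IG NW estimator whenever $2/\nu+3(1-\gamma\nu)/(3+2\nu)<1$.

## 4 Conclusion

Estimators that pointwise theory ranks almost equally behave very differently once its assumptions are removed. Of the nine considered here, only the Gamma NW estimator is universally consistent. It owes this to a kernel that peaks at the design point, and it loses the property with two regressors. Data-driven smoothing parameters, almost sure convergence and nonsummable mixing coefficients are not covered by our results.

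## A Appendix A: Proofs of Theorems

### A.1 Proofs of Theorems 1 and 2

We begin with three lemmata. The first two give consistency and the third is used for counterexamples.

**Lemma A1.** *Under (A1), (A2) and (A4), if $|Y_t|\le1$ and $\sum_k\alpha(k)<\infty$, then $EL_T\to0$ for the NW estimator.*

**Proof of Lemma A1.** Since $EL_T\le4\mu(J^c)+2E\int_J|\hat m-m|\,d\mu$, it suffices to show that the last term vanishes for each $J$. Put

$$N_T(x)=\frac1T\sum_t\{Y_t-m(x)\}g(x,X_t),\qquad D_T(x)=\frac1T\sum_tg(x,X_t),\qquad D=ED_T.$$

Because $\hat m-m=N_T/D_T$ is bounded by 2 in absolute value,

$$|\hat m-m|\le\frac{|EN_T|+|N_T-EN_T|+2|D_T-D|}{D}.$$

Let $I_j=(jh,(j+1)h]$. Lemma B1(a) gives $D\ge c\mu(I_j)$ on $I_j\cap J$. Hence, for $\psi\ge0$,

$$\int_J\frac\psi D\,d\mu\le C\sum_j\sup_{I_j\cap J}\psi, \tag{4}$$

where the sum has $O(1/h)$ terms. In particular, Lemma B1(a) yields

$$\int_J\frac{d\mu}D\le\frac Ch,\qquad \sup_u\int_J\frac{g(x,u)}{D(x)}\mu(dx)\le C. \tag{5}$$

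*Bias.* Choose a bounded, uniformly continuous $f$ with $\int|m-f|d\mu\le\epsilon$. Insert

$$|m(u)-m(x)|\le|m-f|(u)+|f(u)-f(x)|+|m-f|(x)$$

into $|EN_T(x)|\le\int|m(u)-m(x)|g(x,u)\mu(du)$. By (5) and Lemma B1(a), for small $\delta>0$,

$$\int_J\frac{|EN_T|}D\,d\mu\le C\epsilon+\sup_{|u-x|\le\delta}|f(u)-f(x)|+C\|f\|_\infty h^{-1}e^{-\delta/h}.$$

Let $T\to\infty$, then $\delta\to0$, then $\epsilon\to0$.

*Random terms.* Let $s(x)$ be the standard deviation of $N_T(x)$ or of $D_T(x)$, and pick any $x_j\in I_j\cap J$. By Lemma B1(a), the $t$-th summand at $x_j$ is a term bounded by $Ce^{-c/h}$ plus

$$C\sum_{l\in\mathbb Z}e^{-|l|}\varphi_{j,l}(X_t,Y_t),\qquad |\varphi_{j,l}(X_t,Y_t)|\le\mathbf 1\{X_t\in I_{j+l}\}.$$

For fixed $l$ the functions $\varphi_{j,l}$ have disjoint supports. The Minkowski and Cauchy-Schwarz inequalities and Lemma B2 give

$$\sum_js(x_j)\le Ch^{-1}e^{-c/h}+C\Big\{\frac1{hT}\sum_{k\ge0}\alpha(k)\Big\}^{1/2}\to0.$$

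This bound is uniform in the $x_j$, so (4) finishes the proof. ■

**Lemma A2.** *Assume (A1) and (A5). Let $y_t=\psi(Y_t)\ge0$ for a measurable $\psi$, and let $\Lambda(x,b)\le\Lambda_0$ on a set $G$. Then, with $C$ independent of $T$, $b$ and $\psi$,*

$$E\int_G\Big\{\sum_tW_t(x)y_t\Big\}^2\mu(dx)\le C\Lambda_0^2(Ey_1^q)^{2/q}.$$

**Proof of Lemma A2.** Let $M(x)$ be the largest average of the $y_t$ over $\{t:X_t\in I\}$, where $I$ ranges over intervals containing $x$ and at least one observation. Put $\bar g=\min(g,1)$. For $\tau<1$, the set $\{u:\bar g(x,u)>\tau\}$ is an interval containing $x$. Integrating over $\tau\in(0,1)$ gives

$$\sum_t\bar g(x,X_t)y_t\le M(x)\sum_t\bar g(x,X_t).$$

Since $\bar g\le g\le\Lambda_0\bar g$ for $x\in G$, we have $\sum_tW_ty_t\le\Lambda_0M$ on $G$. It remains to bound $E\int M^2d\mu$.

*Independent data.* Add an independent observation $(X_0,Y_0)$ and sort all $T+1$ observations by the regressor. Let $M_{-t}$ be $M$ computed without observation $t$. Deleting one of $n\ge2$ nonnegative terms multiplies their average by at most $n/(n-1)\le2$. Thus $M_{-t}(X_t)\le2y_t^*$, where $y_t^*$ is the maximal average of Lemma B4 at the sorted position of observation $t$. By exchangeability and Lemma B4,

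$$E\int M^2d\mu=\frac1{T+1}E\sum_{t=0}^TM_{-t}^2(X_t)\le CEy_1^2\le C(Ey_1^q)^{2/q}.$$

*Mixing data.* Let $F$ be the distribution function of $\mu$. Put $U_t=F(X_t-)+\zeta_t\mu(\{X_t\})$, with $\zeta_t$ iid uniform and independent of the data. Then $U_t$ is uniform, $X_t=F^{-1}(U_t)$, and the mixing coefficients of $\{U_t\}$ are at most $\alpha(k)$.

Sort the sample by $U_t$, and let $d_0,\dots,d_T$ be the lengths of the gaps that the $U_t$ leave in $[0,1]$. Suppose $v$ lies in gap $i$. The preimage under $F^{-1}$ of an interval containing $F^{-1}(v)$ is an interval containing $v$. If it contains an observation, it contains that of rank $i$ or $i+1$. Hence $M\{F^{-1}(v)\}\le\max(y_i^*,y_{i+1}^*)$, with $y_0^*=y_{T+1}^*=0$.

Put $\rho=q/(q-2)$, so that (A5) gives $1<\rho<1+a$. Hölder's inequality and Lemmata B3 and B4 yield

$$E\int M^2d\mu\le C\Big(E\sum_id_i^\rho\Big)^{1/\rho}(TEy_1^q)^{2/q}\le CT^{1/\rho-1+2/q}(Ey_1^q)^{2/q}.$$

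The exponent of $T$ is zero. ■

**Lemma A3.** *Let the data be iid with $Y_t=m(X_t)\ge0$, in any dimension. Let $S,R,F$ be disjoint sets with*

$$\mu(S)=\pi\ge1/T,\qquad\mu(R)=w,\qquad\mu(F)\le1/(32T),$$

*and let $m=y$ on $S$ and $m=0$ on $R$. Suppose that for each $x\in R$ some multiple $\tilde g(x,\cdot)$ of the kernel is at least 1 on $S$ and satisfies $\int_{F^c}\tilde g(x,u)\mu(du)\le C_0\pi$. Then the NW estimator satisfies*

$$\Pr\left\{L_T\ge\frac{wy^2}{2(64C_0)^2}\right\}\ge\frac1{32}.$$

**Proof of Lemma A3.** By the Paley-Zygmund inequality, $S$ contains at least $T\pi/2$ observations with probability at least $1/8$. For each $x\in R$, Markov's inequality shows that

$$\sum_{t:X_t\notin F}\tilde g(x,X_t)\le32C_0T\pi$$

fails with probability at most $1/32$. By Fubini's theorem and Markov's inequality, with probability at least $15/16$ it holds on a subset of $R$ of mass at least $w/2$. Finally, $F$ contains no observation with probability at least $31/32$. All three events occur with probability at least $1/32$, and then $\hat m\ge y/(64C_0)$ on that subset. ■

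**Construction in stages.** Several counterexamples share the following scheme. Put $T_0=1$. Stage $i\ge1$ selects $T_i>T_{i-1}$ and places mass at most $2^{-i-5}/T_{i-1}$ outside a compact interval $J_i$ that contains $[1,2]$ and all earlier stages. The mass left after all stages is spread uniformly on $[1,2]$. The response is zero unless specified otherwise.

The stages after $i$ have total mass at most $1/(32T_i)$, and they form the set $F$ at sample size $T_i$. Within stage $i$ we write $T=T_i$ and $b=b_{T_i}$.

#### A.1.1 Proof of Theorem 1

*(i) implies (ii).* We argue under (A5), which includes iid data with $q=2$. Let $L_T^{B}$ be the loss for the response $Y_t\mathbf 1\{|Y_t|\le B\}$, and put $y_t=|Y_t|\mathbf 1\{|Y_t|>B\}$. Then

$$L_T\le3L_T^{B}+3\int\Big\{\sum_tW_t(x)y_t\Big\}^2\mu(dx)+3Ey_1^2. \tag{6}$$

Lemmata A1 and A2 give $\limsup_TEL_T\le C(Ey_1^q)^{2/q}$, which tends to zero as $B\to\infty$.

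*(ii) implies (iii).* Take $\Phi=0$.

*(iii) implies (i).* Suppose (i) fails, and let $\Phi$ be given. At stage $i$ choose

$$w=2^{-i-6}/T_{i-1},\qquad y=(i/w)^{1/2},\qquad 0<\pi<w\ \text{ with }\ \pi\{y^2+\Phi(y)\}\le2^{-i}. \tag{7}$$

Along a subsequence there are points $x_T$ with $\Lambda(x_T,b_T)\to\infty$. By Lemma B1(a), $x_T+1/x_T\to\infty$. By (A3), we can therefore choose $T\ge1/\pi$, $x\notin J_i$ and $u>0$ such that

$$g(x,u)>\pi^{-1}\max\Big\{w,\ \sup_{v\in J_i}g(x,v)\Big\}.$$

This inequality forces $u\ne x$ and $u\notin J_i$. Give $S=\{u\}$ mass $\pi$ and response $y$, and give $R=\{x\}$ mass $w$. Lemma A3 applies with $\tilde g(x,\cdot)=g(x,\cdot)/g(x,u)$ and $C_0=3$. Thus $\Pr(L_{T_i}\ge ci)\ge1/32$ for all $i$, although $E\{Y_t^2+\Phi(|Y_t|)\}<\infty$ by (7). ■

#### A.1.2 Proof of Theorem 2

Part (a) is Lemma A1, and part (b) was proved in Section A.1.1. For part (c), let $q=2+2/a$.

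*Parameters.* Write $H_i=\sum_{j\le n_i}1/j$, and choose $n_i$ so that $H_i^{1-2/q}i^{-4/q}\ge2i$. List the pairs $e=(i,j)$, $1\le j\le n_i$, lexicographically, and put $x_e=1+2^{-l}$ for the $l$-th pair. Define

$$u_e=x_e+b_{T_i},\quad \ell_e=\big\lfloor(T_i/j)^{1/(1+a)}\big\rfloor,\quad w_e=\frac{\ell_e}{T_i},\quad y_e=\Big(\frac{T_i}{ji^2H_i}\Big)^{1/q}.$$

Summing over $j$ gives

$$\sum_{j\le n}w_{(i,j)}\le C(n/T_i)^{a/(1+a)},\qquad n\le n_i. \tag{8}$$

Choose the $T_i$ successively so large that the following hold for every pair $e$ of stage $i$, where $l$ is its position in the list.

1. $\ell_e$ is at least 1 and at least twice every $\ell_{e'}$ of the earlier stages, and $\sum_jw_{(i,j)}\le2^{-i-1}$.
2. $b_{T_i}\le2^{-l-2}$.
3. At $b=b_{T_i}$, $T_i\,g(x_e,v)\le g(x_e,u_e)$ whenever $|v-x_e|\ge2^{-l-2}$.

The third requirement can be met by Lemma B1(a) and (A4'). By the second, the point 2 and the points of all other pairs are at distance at least $2^{-l-2}$ from $x_e$.

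*The process.* Let $G_t$ be iid labels, equal to $e=(i,j)$ with probability $1/T_i$ and to 0 otherwise. Independently of the labels, and independently over pairs and times, let pair $e$ receive a trigger with probability $1/T_i$. Call $e$ *active* at time $t$ if it received a trigger in $(t-\ell_e,t]$. Set

$$(X_t,Y_t)=\begin{cases}(u_e,y_e)&\text{if }G_t=e,\\(x_e,0)&\text{if }G_t=0\text{ and }e\text{ is the first active pair},\\(2,0)&\text{otherwise.}\end{cases}$$

The process is stationary, $E|Y_t|^q=\sum_ii^{-2}$, and $\mu(\{x_e\})\ge\frac12\cdot\frac{w_e}2\cdot\frac12$.

*Mixing rate.* Deleting all triggers at times $t\le0$ makes the observations from time $k\ge1$ onward independent of those up to time 0. It changes them with probability at most $\sum_{\ell_e>k}w_e$. Therefore

$$\alpha(k)\le2\sum_{e:\ell_e>k}w_e.$$

Since $\ell_e>k$ implies $j<T_ik^{-1-a}$, the first stage that enters this sum contributes at most $Ck^{-a}$, by (8). Each later stage contributes at most $C(\min_j\ell_{(i,j)})^{-a}$, and these minima exceed $k$ and grow geometrically. Hence $\alpha(k)=O(k^{-a})$.

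*Loss.* Let $T=T_i$. Call a pair $e$ of stage $i$ *exposed* if $G_t=e$ for some $1\le t\le T$ and $e$ receives no trigger in $(1-\ell_e,T]$. This has probability at least $\frac12(1-1/T)^{2T}\ge1/32$. The sample then contains $u_e$ but not $x_e$, so $\hat m(x_e)\ge y_e/2$ by the third requirement. Thus

$$L_T\ge\frac1{32}\sum_{e\text{ exposed}}w_ey_e^2.$$

Let $Q_i$ be the sum of $w_ey_e^2$ over all pairs of stage $i$. Because $2/q+1/(1+a)=1$,

$$Q_i\ge\tfrac12H_i^{1-2/q}i^{-4/q}\ge i.$$

The sum over exposed pairs lies in $[0,Q_i]$ and has mean at least $Q_i/32$. It is therefore at least $Q_i/64$ with probability at least $1/64$, which proves inconsistency.

For the exponential case, take $n_i=1$, $\ell_e=\lfloor\frac12\log T_i\rfloor\ge i^3$ and $y_e=T_i^{1/2}/i$. Then $w_e\le\exp(-\ell_e)$, $EY_t^2<\infty$ and $w_ey_e^2\ge i$, and the same argument applies. ■

### A.2 Proof of Theorem 3

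Put $A=Tb^r$. Under (A4'), condition (3) is equivalent to

$$T^{2/q-1}A^\eta=O(1). \tag{9}$$

**Part (a).** For the IG kernel, let $B_j=(2^j/b,2^{j+1}/b]$ for $j\ge0$. For the RIG kernel, use only $B_0=(0,b]$ and $B_1=(b,3b]$. Outside these cells $\Lambda\le C$ by Lemma B1(b), so Lemma A2 controls that part of the integral in (6).

Let $q'=q/(q-1)$. By Hölder's inequality, the rest of the integral is at most $\Xi_T(T^{-1}\sum_ty_t^q)^{2/q}$, where

$$\Xi_T=T^{2/q}\sum_j\int_{B_j}\|W(x)\|_{q'}^2\,\mu(dx)$$

and $\|W\|_s=(\sum_tW_t^s)^{1/s}\le1$ for $s\ge1$. The mean of $T^{-1}\sum_ty_t^q$ does not depend on $T$ and vanishes as the truncation level grows. By (6) and Lemma A1, it suffices to prove that $\Xi_T=O_p(1)$.

Let $n_j$ be the number of observations in $B_j$ and $\mu_j=\mu(B_j)$. Markov's inequality gives

$$T\mu_j\le CA2^{-jr}. \tag{10}$$

*(i) Cells with $n_j<T\mu_j/2$.* Put $s_T=T^{-1/(1+1/a)}$, reading $1/a=0$ for iid data. Lemma B2 gives $\mathrm{Var}(n_j)\le CT\mu_j^{1-1/a}$. By Chebyshev's inequality,

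$$\mu_j\Pr(n_j<T\mu_j/2)\le\min\big(\mu_j,\ CT^{-1}\mu_j^{-1/a}\big)\le\min(\mu_j,Cs_T).$$

By (10) and $s_T\ge1/T$, the expected contribution of these cells to $\Xi_T$ is at most $CT^{2/q}s_T\log(2+A)$. If $q=2$, the data are iid and (9) makes $A$ bounded. If $q>2$, then $T^{2/q}s_T$ is a negative power of $T$ by (A5). In both cases the contribution is $O_p(1)$.

*(ii) Other cells, IG kernel.* For $x,u\in B_j$ we have $g(x,u)\ge2^{-3/2}e^{-1/2}$, while $\Lambda(x,b)\le C2^{3j/2}$. Hence $\max_tW_t(x)\le C2^{3j/2}/(T\mu_j)$ on $B_j$. Since $\|W\|_{q'}\le(\max_tW_t)^{1/q}$, (10) bounds the contribution by

$$CT^{2/q-1}\sum_{j\ge0}\min\left\{A2^{-jr},\ (A2^{-jr})^{1-2/q}2^{3j/q}\right\}.$$

The sum is bounded if $A\le1$. If $A>1$, both entries equal $A^\eta$ at the real number $j_*$ defined by $2^{j_*(r+3/2)}=A$. The terms with $j>j_*$ sum to $O(A^\eta)$.

The terms with $j\le j_*$ form a geometric progression. If its ratio exceeds one, they sum to $O(A^\eta)$. Otherwise $q>2$, and they sum to $O(A^{1-2/q}\log T)$. In that case

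$$T^{2/q-1}A^{1-2/q}\log T=b^{r(1-2/q)}\log T\to0.$$

By (9), the contribution is bounded.

*(iii) Other cells, RIG kernel.* If $r\le1/2$, then $\eta=1$, and (9), (10) and $\|W\|_{q'}\le1$ suffice.

Let $r>1/2$, so that $\eta=1/(2r)$. We have $K_{x,b}(u)\le u^{-1/2}$ everywhere and $K_{x,b}(u)\ge cb^{-1/2}$ for $x,u\in B_j$. Hence, on $B_j$,

$$\|W\|_{2r}\le\frac{CH}{T\mu_j},\qquad H=\Big\{\sum_t(b/X_t)^r\Big\}^{\eta}=O_p(A^\eta).$$

Put $\vartheta=\min[1/2,\ 1/\{q(1-\eta)\}]$. Then $\|W\|_{q'}\le\|W\|_{2r}^\vartheta$. For $q'\ge2r$ this follows from monotonicity of the norms. For $q'<2r$ it follows by interpolation with $\|W\|_1=1$, which gives the exponent $1/\{q(1-\eta)\}$. The contribution is therefore at most

$$CT^{2/q-1}\sum_{j=0}^1(T\mu_j)^{1-2\vartheta}H^{2\vartheta}=O_p\big(T^{2/q-1}A^{\max(\eta,\,1-2/q)}\big).$$

This is $O_p(1)$ by (9) and $A/T\to0$.

**Part (b).** If (3) fails, then $A\to\infty$ and $T^{2/q-1}A^\eta\to\infty$. At stage $i$ of the construction put

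$$Q=(A/i^2)^\eta,\qquad\pi=1/T,\qquad w=Q/T,\qquad y=(T/i^2)^{1/q}.$$

As $T\to\infty$, we have $Q\to\infty$, $w\to0$ and $wy^2\to\infty$. Spread masses $\pi$ and $w$ uniformly over the following sets, with response $y$ on $S$:

$$
\begin{aligned}
\text{IG:}&\quad S=[1/b,\ 2/b],&&R=[Q^{2/3}/b,\ 2Q^{2/3}/b];\\
\text{RIG:}&\quad S=[b/Q^2,\ 2b/Q^2],&&R=(b,\ b+b/Q].
\end{aligned}
$$

Let $P=b^{3/2}$ for IG and $P=Qb^{-1/2}$ for RIG. For large $T$ and $x\in R$, the kernel formulas give

$$cP\le K_{x,b}\le P\ \text{ on }S,\qquad K_{x,b}\le P/Q\ \text{ on }R,$$

with an absolute constant $c$. On $J_i$ they give $K_{x,b}\le C_ie^{-c_i/b}$, which is at most $P/T$ for large $T$ by (A4'). Lemma A3 thus applies with $\tilde g=K_{x,b}/(cP)$ and $C_0=3/c$. Choosing $T_i$ so large that $wy^2\ge i$ makes $L_T$ unbounded in probability.

Stage $i$ contributes $i^{-2}$ to $E|Y_t|^q$. Its contribution to $EV_t^r$ is at most $C(1+Q^{1+2r/3})/A$ for IG and $(Q^{2r}+Q)/A$ for RIG. Both are at most $CQ^{1/\eta}/A=Ci^{-2}$, so both moments are finite. ■

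### A.3 Proof of Theorem 4

**Part (a).** At stage $i$ put $\pi=2^{-i-7}/T_{i-1}$, take $T\ge4/\pi$, and let $w=1/(32T)$. Choose $\delta\in(0,1)$ with $w/\delta^2\ge4i$. Give the points $z$, $z(1+\delta)$ and $2z$ masses $\pi,\pi,w$ and responses $0,1,0$. With probability at least $1/2$, the sample contains both of the first two points and otherwise lies in $J_i$.

It remains to choose $z$. Keeping $T$ and $b$ fixed, let $z\to\infty$ for the Gamma and RIG kernels and $z\to0$ for the IG kernel. Uniformly in $v\in J_i$ and $u\in[z,2z]$, we eventually have

$$\log\frac{K_{2z,b}(v)}{K_{2z,b}(u)}\le\begin{cases}-cz\log z&\text{(Gamma)},\\-cz^2&\text{(RIG)},\\-cz^{-2}&\text{(IG)}.\end{cases}$$

The line $v\mapsto(v/z-1)/\delta$ fits the first two points exactly and has residuals $O(1+1/z)$ on $J_i$. At the design point $2z$, its weighted sum of squares is therefore negligible relative to the weight of either of these two points. The least squares line does at least as well, so its residuals at both points tend to zero, uniformly over the samples described above. Its value at $2z$ thus tends to $1/\delta$.

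Fix $z$ so that this value exceeds $1/(2\delta)$ and the three points lie outside $J_i$. Then $\Pr(L_{T_i}\ge i)\ge1/2$.

**Part (b).** Let $\omega_1,\omega_2,\dots$ be independent digits. The digit $\omega_i$ equals $-1$ with probability $2^{-i-1}$, and is otherwise equally likely to be 0 or 1. Define

$$X=1+\sum_{i\ge1}h_i\omega_i,\qquad Y=\mathbf 1\{\omega_i=-1\text{ for some }i\},\qquad h_i=b_{T_i}^{1/2},$$

where the $T_i$ are chosen successively with $h_1\le1/8$ and $h_{i+1}\le h_i^2$. Then $X\in[3/4,5/4]$ and $\sum_{l>i}h_l\le2h_i^2$. Two digit sequences that first differ at place $j$ give points at least $h_j/2$ apart. Hence $X$ determines the digits, and $Y=m(X)$.

Let $R_i$ be the set of points with $\omega_i=0$ and no digit equal to $-1$. Then $\mu(R_i)\ge1/4$ and $m=0$ on $R_i$.

Fix $T_1,\dots,T_{i-1}$ and let $T=T_i\to\infty$. With probability tending to one, each of the $3^i$ initial digit patterns has a sample frequency between half and twice its probability. We work on this event. All $o(1)$ terms below are uniform in such samples, in $x\in R_i$ and in the later choices of sample size. The constants $c$ and $C$ do not depend on $i$.

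Take $x\in R_i$, and let $\nu$ be the probability of its first $i-1$ digits. Divide the observations sharing these digits into groups $S_-,S_0,S_+$ according to their $i$-th digit. Put $z_t=g(x,X_t)(X_t-x)/h_i$. Lemma B1(a) gives

- $c\le\pm z_t\le C$ and $g(x,X_t)\ge c$ on $S_\pm$;
- $z_t=o(1)$ on $S_0$;
- $z_t=o(1)$ and $g(x,X_t)=o(1)$ for all other observations.

After rescaling $\lambda$, (2) reads $Tp_t=(1+\lambda z_t)^{-1}>0$. Both $S_-$ and $S_+$ are nonempty, so $|\lambda|\le C$. Hence $Tp_t=1+o(1)$ outside $S_-\cup S_+$.

Let $P_-,P_0,P_+$ be the sums of the $p_t$ over the three groups. Since $\sum_tp_t=1$,

$$P_-+P_+=\frac{|S_-|+|S_+|}T+o(1)\ge\frac\nu4+o(1),\qquad P_-+P_0+P_+\le2\nu+o(1).$$

The constraint $\sum_tp_tz_t=0$ gives $P_+\le CP_-+o(1)$, and therefore $P_-\ge c\nu+o(1)$. As $Y_t=1$ on $S_-$,

$$\hat m^{rnw}(x)\ge\frac{cP_-}{C(P_-+P_0+P_+)+o(1)}\ge c_0$$

for large $T$, with $c_0>0$ independent of $i$. Thus $T_i$ can be chosen so that $\Pr(L_{T_i}\ge c_0^2/4)\ge1/2$.

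**Part (c).** Use the construction in stages with $[1,2]^2$ and $J_i^2$ in place of the intervals. Choose $w,y,\pi$ as in (7), with $n=w/\pi$ an integer. Define $\epsilon_1=1/2$ and $\epsilon_{j+1}=\min(\epsilon_j/2,\ n^{-1/\epsilon_j})$. Give $S=\{(b,b)\}$ mass $\pi$ and response $y$. Let $R$ consist of the points

$$x^{(j)}=(b\epsilon_j,\ b\epsilon_{n+1-j}),\qquad j=1,\dots,n,$$

each of mass $\pi$. For $x\in R$, rescale the product kernel to

$$\tilde g(x,u)=e^2\prod_{l=1}^2(u_l/b)^{x_l/b}e^{-u_l/b}.$$

This equals 1 on $S$, and each of the two factors in the product is at most 1.

Consider $x=x^{(j)}$ and $u=x^{(j')}$. If $j'>j$, the first factor is at most $\epsilon_{j+1}^{\epsilon_j}\le1/n$. If $j'<j$, the second factor is at most $1/n$ for the same reason. Hence $\int_R\tilde g(x,u)\mu(du)\le2e^2\pi$.

For sufficiently large $T\ge1/\pi$, the sets $S$ and $R$ lie outside $J_i^2$, and $\tilde g(x,\cdot)\le\pi$ on $J_i^2$. Lemma A3 applies with $C_0=2+2e^2$, and $wy^2=i$. ■

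## B Appendix B: Auxiliary Results

Lemma B1 collects the properties of the kernels. Lemmata B2 and B3 concern mixing sequences, and Lemma B4 is the classical maximal inequality.

**Lemma B1.** *(a) Under (A1)-(A2), for every $J$ there are $c,C$ such that, for small $b$, $x\in J$ and $u>0$,*

$$c\,\mathbf 1\{|u-x|\le2h\}\le g(x,u)\le C\exp\{-\min(|u-x|,c)/h\}.$$

*(b) The Gamma, IG and RIG kernels satisfy (A1)-(A3). The Gamma kernel has $\Lambda=1$. The IG kernel has $\Lambda\le C(1+bx)^{3/2}$, and the RIG kernel has $\Lambda\le C$ for $x>3b$. For IG and RIG, $\sup_{x>b}\Lambda(x,b)=\infty$ for every $b$.*

**Proof of Lemma B1: Part (a).** Apply (A2) on a slightly larger interval $J'$. This gives both bounds for $u\in J'$, since $e^{-s^2/C}\le C'e^{-s}$ for $s\ge0$. For small $b$, $g(x,\cdot)$ is below $g(x,x)=1$ at the endpoints of $J'$. By unimodality, its value at each endpoint bounds it beyond that endpoint.

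**Part (b).** For each kernel, $u^2\partial_u\log K_{x,b}(u)$ is a concave quadratic that is nonnegative at zero. This gives (A1). The Gamma mode is $x$, so its peak ratio is 1. For $x,u\in J$, each kernel satisfies

$$\log g(x,u)=-\beta(x,u)(u-x)^2/b+O(1),$$

with $\beta$ between two positive constants. This gives (A2).

For (A3), let $u\in J$ and let $x+1/x$ be large. The Gamma kernel has $g(x,u)\le e^{-c/b}$. The IG kernel has $K_{x,b}(u)\le Ce^{-c/b}$, while its value at $\min(x,1/b)$ is at least $e^{-1/2}b^{3/2}$. The RIG kernel has $K_{x,b}(u)\le Ce^{-c(1+x^2)/b}$, while its supremum is at least $\xi^{-1/2}\ge x^{-1/2}$.

For the upper bounds on $\Lambda$, note that $g(x,u)\le C$ for $u\ge x/2$ in both cases. For $u<x/2$,

$$g^{IG}(x,u)\le(x/u)^{3/2}e^{-1/(8bu)}\le C(bx)^{3/2}.$$

If also $x>3b$, then $\xi-u\ge x/6$, so

$$g^{RIG}(x,u)\le C(x/u)^{1/2}e^{-x/(24u)}\le C.$$

Finally, $g^{IG}(x,1/b)\ge e^{-1/2}(bx)^{3/2}$ for $x\ge1/b$, and $g^{RIG}(x,x-b)\ge\{x/(x-b)\}^{1/2}$ for $x>b$. Both bounds are unbounded in $x$. ■

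**Lemma B2.** *Let $\{Z_t\}$ be stationary with mixing coefficients $\alpha(k)$. Let $\varphi_1,\dots,\varphi_n$ satisfy $|\varphi_j|\le1$ and have disjoint supports of total probability $w$. Then*

$$\sum_j|\mathrm{Cov}\{\varphi_j(Z_0),\varphi_j(Z_k)\}|\le\min\{4\alpha(k),w\}.$$

*The sum of the left side over $k\ge0$ is at most $Cw^{1-1/a}$ if $\alpha(k)=O(k^{-a})$ with $a>1$, and at most $w$ for iid data.*

**Proof of Lemma B2.** The bound $w$ follows from the Cauchy-Schwarz inequality. Let $s_j$ be the sign of the $j$-th covariance, and let $\varepsilon_j$ be independent random signs. The left side is the average over $\varepsilon$ of

$$\mathrm{Cov}\Big\{\sum_j\varepsilon_js_j\varphi_j(Z_0),\ \sum_j\varepsilon_j\varphi_j(Z_k)\Big\}.$$

Both arguments are bounded by 1, so this covariance is at most $4\alpha(k)$ (Hall and Heyde, 1980, Theorem A.5). For the last assertion, split the sum at $k=w^{-1/a}$. For iid data only $k=0$ contributes. ■

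**Lemma B3.** *Let $\{U_t\}$ be stationary and uniform on $[0,1]$, with $\alpha(k)=O(k^{-a})$ and $a>1$. Let $d_0,\dots,d_T$ be the lengths of the gaps left by $U_1,\dots,U_T$. Then $E\sum_id_i^\rho\le CT^{1-\rho}$ for $1<\rho<1+a$.*

**Proof of Lemma B3.** For each open dyadic interval $I$ of length $s$, put

$$v_I=s^{-1}\sum_{k\ge0}|\mathrm{Cov}(\mathbf 1\{U_0\in I\},\mathbf 1\{U_k\in I\})|.$$

Let $w(z)$ be the total length of these intervals with $v_I>z$. Lemma B2 gives $zw(z)\le Cw(z)^{1-1/a}$, so $w(z)\le Cz^{-a}$, uniformly in $s$.

Let $p=\lfloor a\rfloor+1$ and $n=\lfloor T/(2p)\rfloor$, where we may assume $T\ge2p$. By Chebyshev's inequality, $n$ consecutive observations miss $I$ with probability at most $2v_I/(ns)$. The sample contains $p$ such blocks separated by $n$ observations, so

$$\Pr(I\text{ is empty})\le\min\{1,2v_I/(ns)\}^p+p\,\alpha(n).$$

Summing over $I$ and using $p>a$,

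$$s\,E\#\{\text{empty }I\}\le\int_0^1pz^{p-1}w(zns/2)\,dz+p\,\alpha(n)\le C(Ts)^{-a}.$$

Gaps of length at most $4/T$ contribute at most $(4/T)^{\rho-1}$ to $\sum_id_i^\rho$. Each longer gap contains an empty dyadic interval of length $s>d_i/4$, and different gaps give different intervals. Hence

$$E\sum_id_i^\rho\le CT^{1-\rho}+C\sum_{s=2^{-l}>1/T}s^{\rho-1}(Ts)^{-a}\le CT^{1-\rho}.\quad■$$

**Lemma B4.** (Hardy and Littlewood, 1930) *For $y_1,\dots,y_n\ge0$, let $y_i^*$ be the largest average over a block of consecutive indices containing $i$. For every $q>1$, $\sum_i(y_i^*)^q\le C_q\sum_iy_i^q$, where $C_q$ depends only on $q$.*
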